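\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\NH}{\widetilde{H}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Quantizing With Randomized Hadamard Transforms:\\ The Guarantees From One Elementary Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantizers designed for uniform random rotations are commonly run with the faster randomized Hadamard transform (RHT). Ben-Basat, Kuszmaul, Mitzenmacher, Portnoy, and Vargaftik justified this practice for worst-case inputs. After two RHTs, each normalized coordinate is $\mathcal O(d^{-1/2})$-close to a Gaussian, and after three, every fixed codebook attains its Gaussian error up to $\mathcal O(d^{-1/2})$. Their proofs import three normal approximation theorems, one of them computer-assisted and another multivariate.

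We give a short proof that imports none. One inequality for sums of random signs bounds the approximation error at each threshold. Its supremum gives Kolmogorov distance at most $1.27/\sqrt d$, and its integral gives $1$-Wasserstein distance at most $\sqrt{3/d}$. Both constants are below the original ones. The three-RHT theorem then reduces to the scalar case, because a block of coordinates is a fixed rotation of conditionally independent sums.
\end{abstract}

\section{Introduction}

Many compression schemes, including DRIVE~\cite{drive} and QUIC-FL~\cite{quic}, rotate a vector before quantizing it. A uniform random rotation makes each coordinate nearly Gaussian, so a single quantizer serves all inputs. Since a dense rotation costs $\mathcal O(d^2)$ time, implementations prefer the $\mathcal O(d\log d)$-time randomized Hadamard transform (RHT). One RHT, however, sends a standard basis vector to a vector with entries $\pm d^{-1/2}$, which are far from Gaussian.

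Repeating the transform repairs this. For two RHTs, Zilca and Mendelson~\cite{zm} proved marginal bounds of order $\sqrt{\log d/d}$ and lower bounds of order $d^{-1/2}$. The main theorem of Ben-Basat et al.~\cite{source} attains the order $d^{-1/2}$ in both Kolmogorov and $1$-Wasserstein distance. They also prove a counterpart for Vector Quantization (VQ) with three RHTs.

Both papers condition on the vector entering the last RHT and then quote general normal approximation theorems, which carry most of the difficulty. The Kolmogorov bound of~\cite{source} uses Tyurin's Berry--Esseen constant~\cite{tyurin}, whose proof combines extremal problems for zero-bias distributions, characteristic function estimates, Prawitz's smoothing inequality, and computer calculations at several hundred parameter values. The Wasserstein bound uses a second Berry--Esseen theorem~\cite{cgs}. The VQ bound uses Rai\v{c}'s multivariate central limit theorem~\cite{raic}, along with a six-step extension to non-identity covariance matrices.

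In this paper, we keep the conditioning and replace all three theorems by one elementary inequality (Lemma~\ref{lem:main}). The complete argument needs only one-variable calculus and low moments of random signs. Its only numerical input is the Gaussian distribution function and density at the point $5/4$, which serve to lower a constant from $2$ to $1.27$. We obtain the following (see Table~\ref{tab:summary}).

\begin{itemize}
\item \textbf{Both Scalar Metrics at Once (2-RHT):} Theorems 1 and 2 of~\cite{source} follow by taking the supremum and the integral of the same inequality. The guarantees for DRIVE and QUIC-FL deduced there from these theorems carry over unchanged.
\item \textbf{VQ From the Scalar Case (3-RHT):} Theorems 6 and 7 of~\cite{source} follow from one variance calculation and a splitting of the last RHT into independent parts. No multivariate normal approximation theorem or matrix square root is needed.
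\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Result in~\cite{source} & Imported there & Bound there & Bound here\\
\midrule
Theorem 1 (Kolmogorov) & Tyurin~\cite{tyurin} & $0.5606\cdot3^{3/4}\approx1.278$ & $1.27$\\
Theorem 2 (Wasserstein) & $W_1$ Berry--Esseen~\cite{cgs} & $3^{3/4}C_W$, with $C_W\le3$ & $\sqrt3$\\
Theorem 6 (RMS covariance) & none & $\sqrt6$ & $\sqrt6$\\
Theorem 7 (codebook error gap) & Rai\v{c}~\cite{raic} & $\mathcal O_{k,B}(1)$ & $38Bk^{3/2}$\\
\bottomrule
\end{tabular}
\caption{Each bound is the coefficient of $d^{-1/2}$. The last column uses no imported theorem.}
\label{tab:summary}
\end{table}

Our argument is an instance of Stein's method~\cite{stein}, with the zero-bias coupling of Goldstein and Reinert~\cite{gr}. The idea of using monotonicity of the Stein solution in place of smoothing or induction is due to Shao and Zhang~\cite{sz}, and was adapted to Rademacher functionals by Eichelsbacher et al.~\cite{ertz}. These are the closest precedents for Section~\ref{sec:two}. Specialized directly, their bounds give the right rate but miss the constant of~\cite{source}. We reach it by working with symmetric intervals, and we obtain the Wasserstein bound from the same inequality. The constant $1$ in our intermediate Wasserstein estimate is known for general independent sums~\cite{goldstein,tyurin}. Ailon and Liberty~\cite{al} used both the $\ell_4$ norm and the block structure of the Hadamard matrix for dimension reduction. From~\cite{source} we take the conditioning, the fourth-moment identity in Lemma~\ref{lem:l4}, and the last step of Theorem~\ref{thm:vq}, all of which are proved below.

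\section{Notations and definitions}

\textbf{RHT.} Let $d$ be a power of two and index coordinates by $0,\dots,d-1$. The Sylvester--Hadamard matrix is $H_{ij}=(-1)^{\langle i,j\rangle}$, where $\langle i,j\rangle$ is the inner product of the binary expansions. The matrix $\NH=H/\sqrt d$ is orthogonal. We write $R_n=\NH D_n\cdots\NH D_1$, where the $D_i$ are independent diagonal matrices of independent uniform signs, and $\tx=x/\|x\|_2$ for $x\ne0$.

\textbf{Rademacher sums.} For a real vector $a$ and independent uniform signs $\varepsilon_i$, let
\[
X_a=\sum_i a_i\varepsilon_i,\qquad \tau(a)=\Big(\sum_i a_i^4\Big)^{1/2}\le\|a\|_2^2 .
\]
Deleting zero entries of $a$ or changing signs affects neither $\tau(a)$ nor the law of $X_a$. We may therefore assume that all $a_i>0$ when convenient.

\textbf{Distances.} We write $d_K(X,Y)=\sup_t|\Pbb(X\le t)-\Pbb(Y\le t)|$ and $W_1(X,Y)=\sup_h|\E h(X)-\E h(Y)|$, where $h$ ranges over $1$-Lipschitz functions for the Euclidean norm. On the line, $W_1$ is the integral of the absolute difference of the distribution functions. By the triangle inequality, either distance to a fixed law is at most the average of the conditional distances.

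\textbf{Gaussian functions.} Let $G\sim\mathcal N(0,1)$. For $w\ge0$, put $p(w)=\Pbb(|G|\le w)$ and $q(w)=1-p(w)$. Then $p'(w)=\sqrt{2/\pi}\,e^{-w^2/2}$ and $p''(w)=-wp'(w)$.

\section{Composing two RHTs}\label{sec:two}

The first RHT makes $\tau$ small on average, and the second turns each coordinate into a Rademacher sum. The first of these facts takes one line.

\begin{lemma}[Average $\ell_4$ smoothing]\label{lem:l4}
If $z$ is a unit vector and $y=\NH D_1z$, then $\E y_j^4\le3/d^2$ for every $j$. Hence $\E\tau(y)^2\le3/d$.
\end{lemma}

\begin{proof}
Since $\sqrt d\,y_j$ has the law of $X_z$, we have $d^2\,\E y_j^4=\sum_iz_i^4+3\sum_{i\ne l}z_i^2z_l^2\le3\|z\|_2^4$.
\end{proof}

\subsection{One inequality for all thresholds}

Fix a unit vector $a$ with positive entries and write $X=X_a$. For $t>0$, let
\[
\Delta(t)=\Pbb(|X|\le t)-p(t).
\]
By symmetry, the distribution functions of $X$ and $G$ differ by $|\Delta(t)|/2$ at both $t$ and $-t$, apart from the finitely many atoms of $X$. They are right-continuous, so
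\begin{equation}\label{eq:sym}
d_K(X,G)\le\frac12\sup_{t>0}|\Delta(t)|,\qquad W_1(X,G)=\int_0^\infty|\Delta(t)|\,dt .
\end{equation}
Define two \emph{odd} functions on $\R$ by setting, for $w\ge0$,
\[
f_t(w)=\frac{p(\min\{w,t\})\,q(\max\{w,t\})}{p'(w)},\qquad \psi_t(w)=wf_t(w)+\ind{w>t}.
\]
The first solves Stein's equation for the interval $[-t,t]$. The second records how much the derivative of the first can vary.

\begin{lemma}[Threshold inequality]\label{lem:main}
For every $t>0$, the function $\psi_t$ is nondecreasing. If $\theta$ is uniform on $[0,1]$ and independent of the signs, then
\begin{equation}\label{eq:main}
|\Delta(t)|\le\sum_ia_i^2\,\E\big|\psi_t(X)-\psi_t(X-\theta a_i\varepsilon_i)\big| .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: Monotonicity.} For $w>0$, the function
\begin{equation}\label{eq:m}
m(w)=\frac{wq(w)}{p'(w)}=w\int_0^\infty e^{-ws-s^2/2}\,ds=\int_0^\infty e^{-s-s^2/(2w^2)}\,ds
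\end{equation}
is increasing. Now $wf_t(w)$ equals $q(t)\,wp(w)/p'(w)$ on $[0,t]$ and $p(t)\,m(w)$ on $[t,\infty)$, so it increases on $[0,\infty)$. Thus the odd function $\psi_t$ is nondecreasing on $\R$.

\textbf{Step 2: The derivative of $f_t$.} The function $f_t$ is continuous and piecewise $C^1$. Using $p''=-wp'$ gives
\begin{equation}\label{eq:stein}
f_t'(w)=wf_t(w)-\ind{|w|>t}+q(t),
\end{equation}
which we take as the definition of $f_t'$ at $\pm t$. On either closed half-line, an increment of $f_t'$ is at most the sum of the absolute increments of $wf_t(w)$ and $\ind{|w|>t}$. By Step 1, this sum is the absolute increment of $\psi_t$. Splitting at $0$ if necessary, we get
\begin{equation}\label{eq:dom}
|f_t'(v)-f_t'(u)|\le|\psi_t(v)-\psi_t(u)|\qquad\text{for all }u,v\in\R .
\end{equation}

\textbf{Step 3: Removing one sign.} Since $X-a_i\varepsilon_i$ is independent of $\varepsilon_i$, the fundamental theorem of calculus gives
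\[
\E[\varepsilon_if_t(X)]=\E\big[\varepsilon_i\big(f_t(X)-f_t(X-a_i\varepsilon_i)\big)\big]=a_i\,\E f_t'(X-\theta a_i\varepsilon_i).
\]
Together with \eqref{eq:stein} and $\sum_ia_i^2=1$, this yields
\[
\Delta(t)=\E\big[f_t'(X)-Xf_t(X)\big]=\sum_ia_i^2\,\E\big[f_t'(X)-f_t'(X-\theta a_i\varepsilon_i)\big].
\]
Applying \eqref{eq:dom} proves \eqref{eq:main}.
\end{proof}

\subsection{Kolmogorov distance: Taking the supremum}\label{sec:kol}

For $w\ge0$ we have
\begin{equation}\label{eq:c}
0\le f_t(w)\le\frac{p(w)q(w)}{p'(w)}\le0.462 .
\end{equation}
The middle inequality holds because $p$ increases and $q$ decreases. The last is a short calculus check, given in Appendix~\ref{app:c}. It affects only the constant: the bound $q/p'\le\sqrt{\pi/2}$, visible in \eqref{eq:m}, would already give $2/\sqrt d$ below.

\begin{theorem}[Kolmogorov bound]\label{thm:kol}
Every unit vector $a$ satisfies $d_K(X_a,G)\le0.731\,\tau(a)$. Consequently, for every $x\in\R^d\setminus\{0\}$ and every coordinate $j$,
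\[
d_K\big(\sqrt d\,(R_2\tx)_j,\,G\big)\le\frac{1.27}{\sqrt d}.
\]
\end{theorem}

\begin{proof}
Assume that all $a_i>0$. As $\psi_t$ is nondecreasing, the $i$th increment in \eqref{eq:main} has the sign of $\varepsilon_i$ and is largest in absolute value at $\theta=1$. Its expected absolute value is therefore at most
\[
\E\big[\varepsilon_i\big(\psi_t(X)-\psi_t(X-a_i\varepsilon_i)\big)\big]=\E[\varepsilon_i\psi_t(X)].
\]
Let $T=\sum_ia_i^2\varepsilon_i$, so that $\E T^2=\tau(a)^2$. Summing over $i$, and using \eqref{eq:c} and Cauchy--Schwarz,
\[
|\Delta(t)|\le\E[T\psi_t(X)]\le\E|T|+0.462\,\E|TX|\le1.462\,\tau(a).
\]
The first claim follows from \eqref{eq:sym}. Conditioned on $a=R_1\tx$, the coordinate $\sqrt d\,(R_2\tx)_j=(HD_2a)_j$ has the law of $X_a$. Lemma~\ref{lem:l4} gives $\E\tau(a)\le\sqrt{3/d}$, and $0.731\sqrt3<1.27$.
\end{proof}

\subsection{1-Wasserstein distance: Taking the integral}

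\begin{theorem}[Wasserstein bound]\label{thm:w1}
Every unit vector $a$ satisfies $W_1(X_a,G)\le\sum_i|a_i|^3\le\tau(a)$. Consequently, for every $x\in\R^d\setminus\{0\}$ and every coordinate $j$,
\[
W_1\big(\sqrt d\,(R_2\tx)_j,\,G\big)\le\sqrt{\frac3d}.
\]
\end{theorem}

\begin{proof}
Assume that all $a_i>0$, and let $\Psi(w)=\int_0^\infty\psi_t(w)\,dt$. For $w>0$, differentiation verifies that $\int_0^wp=wp(w)+p'(w)-p'(0)$ and $\int_w^\infty q=p'(w)-wq(w)$. Hence
\[
\Psi(w)=w+\frac{w}{p'(w)}\Big(q(w)\int_0^wp+p(w)\int_w^\infty q\Big)=2w-p'(0)\,m(w).
\]
The odd functions $\Psi(w)$ and $2w-\Psi(w)$ are thus both nondecreasing, so $\Psi$ is $2$-Lipschitz. Since every $\psi_t$ is nondecreasing,
\[
\int_0^\infty|\psi_t(v)-\psi_t(u)|\,dt=|\Psi(v)-\Psi(u)|\le2|v-u| .
\]
Integrating \eqref{eq:main} over $t$, and then using \eqref{eq:sym} and Cauchy--Schwarz, we obtain
\[
W_1(X,G)\le\sum_ia_i^2\cdot2a_i\,\E\theta=\sum_ia_i^3\le\|a\|_2\,\tau(a)=\tau(a).
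\]
For the second claim, condition on $a=R_1\tx$ and apply Lemma~\ref{lem:l4} as before.
\end{proof}

Since $\sqrt3<3^{3/4}$, this implies Theorem 2 of~\cite{source} even if its constant $C_W$ is given the improved value $1$ from~\cite{goldstein,tyurin}.

\section{From scalars to blocks: Three RHTs for VQ}

Throughout this section, $x\in\R^d\setminus\{0\}$ is arbitrary, and
\[
z=R_1\tx,\qquad y=\NH D_2z,\qquad U=HD_3y=\sqrt d\,R_3\tx .
\]

\subsection{Energy balance and decorrelation}

We first show that the energy of $y$ is evenly spread when tested against any fixed weights.

\begin{lemma}[Energy balance]\label{lem:energy}
Let $\lambda\in\R^d$ satisfy $\sum_j\lambda_j=0$, and let $Q=\sum_j\lambda_jy_j^2$. Then
\[
\E[Q\mid z]=0,\qquad\E[Q^2\mid z]\le\frac{2\|\lambda\|_2^2}{d}\,\tau(z)^2,\qquad\E Q^2\le\frac{6\|\lambda\|_2^2}{d^2}.
\]
\end{lemma}

\begin{proof}
Let $M=\NH^\top\operatorname{diag}(\lambda)\NH$, so that $Q=\sum_{i,l}M_{il}z_iz_l\varepsilon_i\varepsilon_l$ with $\varepsilon$ the signs of $D_2$. The matrix $M$ is symmetric, with $M_{ii}=\sum_j\lambda_j/d=0$ and $\sum_lM_{il}^2=(M^2)_{ii}=\|\lambda\|_2^2/d$. The products $\varepsilon_i\varepsilon_l$ for $i<l$ are centered and orthonormal. Hence $\E[Q\mid z]=0$ and
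\[
\E[Q^2\mid z]=2\sum_{i,l}M_{il}^2z_i^2z_l^2\le\sum_{i,l}M_{il}^2(z_i^4+z_l^4)=\frac{2\|\lambda\|_2^2}{d}\,\tau(z)^2 .
\]
Lemma~\ref{lem:l4} gives the last claim.
\end{proof}

\begin{theorem}[Decorrelation]\label{thm:decorr}
For $i\ne l$, the conditional covariance $C=\operatorname{Cov}(U_i,U_l\mid z,D_2)$ satisfies $\E[C\mid z]=0$, $\E[C^2\mid z]\le2\|z\|_\infty^2$, and $\E C^2\le6/d$.
\end{theorem}

\begin{proof}
We have $C=\sum_jH_{ij}H_{lj}y_j^2$. Apply Lemma~\ref{lem:energy} with $\lambda_j=H_{ij}H_{lj}$, and note that $\tau(z)^2\le\|z\|_\infty^2$.
\end{proof}

\subsection{Codebook universality: Splitting the last RHT}

\begin{theorem}[Blocks and codebooks]\label{thm:vq}
Let $1\le k\le d$ and $Z\sim\mathcal N(0,I_k)$, and let $U_{0:k-1}$ be the first $k$ coordinates of $U$. Then $W_1(U_{0:k-1},Z)\le19k^{3/2}/\sqrt d$. Moreover, for every finite codebook $\mathcal C\subset\R^k$ with $B=\max_{c\in\mathcal C}\|c\|_2$,
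\[
\Big|\E\min_{c\in\mathcal C}\|U_{0:k-1}-c\|_2^2-\E\min_{c\in\mathcal C}\|Z-c\|_2^2\Big|\le\frac{38Bk^{3/2}}{\sqrt d}.
\]
\end{theorem}

\textbf{Proof intuition.} The first few rows of $H$ are periodic. The block therefore depends on $D_3y$ only through its sums over residue classes. These sums use disjoint sets of signs, so Theorem~\ref{thm:w1} applies to each one separately, and Lemma~\ref{lem:energy} shows that their variances are nearly equal.

\begin{proof}
\textbf{Step 1: Splitting into independent sums.} Let $K$ be the power of two with $k\le K<2k$. For $0\le r<K$, define
\[
b_r=\sqrt K\,(y_j)_{j\equiv r\ (\mathrm{mod}\ K)},\qquad V_r=\sqrt K\sum_{j\equiv r\ (\mathrm{mod}\ K)}(D_3y)_j .
\]
For $i<K$, the entry $H_{ij}$ depends only on $j\bmod K$, so $U_i=\sum_{r<K}H_{ir}V_r/\sqrt K$. Thus $U_{0:k-1}=AV$ for a fixed matrix $A$ with orthonormal rows. This map is $1$-Lipschitz and sends $\mathcal N(0,I_K)$ to $\mathcal N(0,I_k)$. Given $y$, the $V_r$ are independent, and $V_r$ has the law of $X_{b_r}$. Replacing them one at a time by independent Gaussians gives
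\begin{equation}\label{eq:split}
W_1(U_{0:k-1},Z)\le\sum_{r<K}\E_y\,W_1(X_{b_r},G),
\end{equation}
where each distance on the right is computed for fixed $y$.

\textbf{Step 2: Bounding one sum.} We claim that every vector $b$, with $\sigma=\|b\|_2$, satisfies
\begin{equation}\label{eq:nonunit}
W_1(X_b,G)\le\tau(b)+2|\sigma^2-1| .
\end{equation}
For $\sigma=0$ this holds because $\E|G|\le1$. Otherwise, Theorem~\ref{thm:w1} gives $\delta:=W_1(X_b/\sigma,G)\le\tau(b)/\sigma^2\le1$. Therefore $\delta=\sigma^2\delta+(1-\sigma^2)\delta\le\tau(b)+|\sigma^2-1|$. Adding $\E|X_b-X_b/\sigma|\le|\sigma-1|\le|\sigma^2-1|$ proves \eqref{eq:nonunit}.

\textbf{Step 3: Averaging.} Lemma~\ref{lem:l4}, applied given $z$, yields $\E\tau(b_r)^2\le3K/d$. Next take $\lambda_j=K\,\ind{j\equiv r}-1$ in Lemma~\ref{lem:energy}. Then $Q=\|b_r\|_2^2-1$ and $\|\lambda\|_2^2=(K-1)d$, so $\E(\|b_r\|_2^2-1)^2\le6K/d$. By \eqref{eq:split}, \eqref{eq:nonunit}, and $K<2k$,
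\[
W_1(U_{0:k-1},Z)\le K\big(\sqrt3+2\sqrt6\big)\sqrt{\frac Kd}\le\frac{19k^{3/2}}{\sqrt d}.
\]

\textbf{Step 4: The codebook error.} Following~\cite{source}, write $\min_c\|v-c\|_2^2=\|v\|_2^2+\min_c\big(\|c\|_2^2-2\langle v,c\rangle\big)$. The first term has mean $k$ under both laws, since $\E[U_i^2\mid y]=\|y\|_2^2=1$. The second is a minimum of $2B$-Lipschitz functions, so its two means differ by at most $2B\,W_1(U_{0:k-1},Z)$.
\end{proof}

\section{Conclusion}

The worst-case guarantees for two and three RHTs all follow from inequality~\eqref{eq:main} and two moment calculations. The proof is short because it treats only random signs and measures flatness in $\ell_4$, which is what one RHT controls directly. It does not recover the general third-moment Berry--Esseen theorem in Kolmogorov distance, which~\cite{source} also quotes for an optional runtime test of the input. Theorem~\ref{thm:kol} provides an $\ell_4$ version of that test: one RHT already gives Kolmogorov distance at most $0.731\,\tau(\tx)$, and $\tau(\tx)$ is computable in linear time.

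\appendix

\section{Deferred calculation for Section~\ref{sec:kol}}\label{app:c}

We prove that $pq\le0.462\,p'$ on $[0,\infty)$. At $w_0=5/4$, a normal table gives $p(w_0)=0.78870\ldots$ and $p'(w_0)=0.36529\ldots$. Let $c=(2p(w_0)-1)/w_0$, so that $0.461<c<0.462$, and let $u=cp'-pq$. Then
\[
u'(w)=p'(w)\,\big(2p(w)-1-cw\big).
\]
The factor in parentheses is concave, vanishes at $w_0$ with slope $2p'(w_0)-c>0$, and tends to $-\infty$. Hence $u$ decreases on $[0,w_0]$, then increases, and finally decreases to its limit $0$. Since
\[
cp'(w_0)>0.168>0.167>p(w_0)q(w_0),
\]
we have $u(w_0)>0$, and so $u\ge0$ everywhere. \qed

\end{document}
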